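# SECONDARY GRADIENT DESCENT UNDER LABEL NOISE HAS CRITICAL HÖLDER EXPONENT $1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent with small step size $\tau$ on $L=|f|^2$, with fresh isotropic Gaussian noise of fixed size added to $f$ at every step. The derivative of $f:\mathbb R^n\to\mathbb R^k$ is bounded and uniformly of full rank near $M=f^{-1}(0)$. The process starts close to $M$ and runs for order $\tau^{-2}$ steps. For smooth $f$ it is known to drift along $M$ toward smaller values of the sharpness $K=\sum_i|\nabla f_i|^2$. We prove that if $Df$ is $\alpha$-Hölder with $\alpha>1/\sqrt2$, then with high probability $K$ increases by at most a positive power of $\tau$. At $\alpha=1/\sqrt2$ we construct a function on $\mathbb R^3$ for which the process drifts toward larger $K$, at every noise level and for all sufficiently small step sizes. So $1/\sqrt2$ is the exact threshold when $\dim M\ge2$. A second example, with Lipschitz derivative, shows that above the threshold the drift can stop altogether.

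## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^k$ have $0$ as a regular value, and put $L=|f|^2$, $M=f^{-1}(0)$ and $J=Df$. This paper concerns the process
$$p_{t+1}=p_t-2\tau J(p_t)^T\big(f(p_t)+\epsilon\xi_t\big),\tag{1.1}$$
where the $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^k$. For $k=1$ this is the $\epsilon$-noisy gradient descent of Cooper [C18]. In general it is full-batch gradient descent with label noise on $k$ data points.

Theorem 2 of [C18] describes a secondary phase of this process. Once near $M$, it moves along $M$ like gradient descent with step size $\tau^2\epsilon^2$ on
$$K=\sum_i|\nabla f_i|^2 .$$
On $M$, this function is half the trace of the Hessian of $L$. That theorem assumes that $f$ is smooth. Yet the process and the function $K$ each involve only one derivative of $f$, so it makes sense to ask whether the preference for small $K$ survives when $f$ has no second derivative.

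The answer depends on the Hölder exponent $\alpha$ of $J$. We fix $\epsilon$, let $\tau\to0$, start close to $M$, and assume uniform bounds on $J$ near $M$. The following hold with high probability over order $\tau^{-2}$ steps.

* If $\alpha>1/\sqrt2$, then $K$ does not increase, up to a vanishing error (Theorem 1).
* If $\alpha\le1/\sqrt2$ and $\dim M\geq2$, there are functions for which $K$ increases steadily. This happens even when $M$ is a plane, $K|_M$ is analytic and $L$ is $C^2$ (Theorem 2).
* Even for $\alpha=1$, the process can stay put where $K|_M$ has nonzero gradient (Theorem 3). So Theorem 1 cannot be strengthened to give strict decrease.

Since [C18], the drift caused by label noise has been established by Blanc, Gupta, Valiant and Valiant [BGVV20], by Damian, Ma and Lee [DML21] for $f$ with Lipschitz Hessian, and by Li, Wang and Arora [LWA22] for $C^3$ losses. The last of these builds on Katzenberger [K91] and is extended to other kinds of noise in [SSP24]. We know of no earlier result on the direction of the drift for general $f\in C^{1,\alpha}$. Changing the noise can produce cycling [DML21, LWA22] or favor sharper minima [XBCZ26]. Our examples keep the noise of [C18] and change only the regularity of $f$.

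Several tools are borrowed. The local comparison with a linear process appears in [C18, BGVV20, DML21], and the use of a projection onto $M$ in [K91, LWA22]. Mollifying at an optimized scale follows the proof of energy conservation above Onsager's exponent [CET94]. The correctors in Section 4 are perturbed test functions in the sense of [PSV77]. The mechanism of Theorem 2 is Feynman's two-temperature ratchet [R02, §6.2], [FI17]. What we add there is a way to build such a ratchet from one function and one scalar noise, at all small scales at once.

## 2. $\epsilon$-noisy gradient descent near $M$: estimates

Let $0<\alpha\le1$. We call a $C^1$ map $f$ **$\alpha$-regular** if $M\neq\emptyset$ and, for some $c_0>0$, the following hold on the $c_0$-neighborhood of $M$:

* the $k$ singular values of $J$ lie in $[c_0,1/c_0]$;
* $\|J(p)-J(p')\|\le|p-p'|^\alpha/c_0$.

For compact $M$, this only says that $0$ is a regular value and $J$ is $\alpha$-Hölder near $M$. An $\alpha$-regular map is $\alpha'$-regular for every $\alpha'<\alpha$.

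Fix such an $f$ and $\epsilon>0$, and set
$$\sigma=\epsilon\sqrt\tau,\qquad \Lambda=\log(1/\tau),\qquad m=\lceil\Lambda^2/\tau\rceil .$$
The notation $\tilde O(a)$ means a quantity bounded by $C\Lambda^Ca$, with $C$ deterministic and independent of $\tau$, time and position. *With high probability* means with probability tending to $1$ as $\tau\to0$, uniformly over starting points with $\operatorname{dist}(p_0,M)\le\sigma$. We assume this bound on $p_0$ throughout.

For $q\in M$, let $\Pi_q$ and $N_q$ be the orthogonal projections onto the tangent and normal spaces. Put
$$H_q=J(q)^TJ(q),\qquad q[Z]=q+\sigma N_qZ\quad(Z\in\mathbb R^n).$$
We write $\langle\cdot\rangle$ for integration in $Z$ over $|Z|\le\Lambda$ against the standard Gaussian density $\gamma$.

Let $q_t$ be a measurably chosen nearest point of $M$ to $p_t$. Let $\xi'_t$ be auxiliary independent standard Gaussian vectors in $\mathbb R^n$, and let $\mathcal F_t$ be generated by $\xi_i,\xi_i'$ for $i<t$.

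**Lemma 1.** *There are standard Gaussian vectors $Z_t\in\mathbb R^n$, with $Z_t$ measurable for $\mathcal F_{t+m}$ and independent of $\mathcal F_t$, and an event $\Omega$ of high probability, with the following property. On $\Omega$, for all $t\le\tau^{-3}$ and $0\le i\le m$,*
$$|\xi_t|,|Z_t|\le\Lambda,\qquad |p_{t+i}-q_t|\le6\Lambda\sigma,\qquad p_{t+m}=q_t[Z_t]+\tilde O(\sigma^{1+\alpha}).$$

**Proof.** Fix $t$, and write $q=q_t$ and $\Theta=I-2\tau H_q$. Define normal vectors
$$s_0=p_t-q,\qquad s_{i+1}=\Theta s_i-2\tau\epsilon J(q)^T\xi_{t+i}.$$
Then $s_i=\Theta^is_0+\zeta_i$. Given $\mathcal F_t$, the vector $\zeta_i$ is centered Gaussian with covariance
$$\Sigma_i=\sigma^2(I-\Theta^{2i})(I-\tau H_q)^{-1}.$$
On the normal space, $\|\Theta^m\|\le e^{-c\Lambda^2}$. Put $Z_t=\Sigma_m^{-1/2}\zeta_m+\Pi_q\xi_t'$, with the inverse taken on the normal space. This has the required law, and $\zeta_m=\sigma N_qZ_t+O(\sigma\tau|Z_t|)$.

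Let $G_j=J(p_{t+j})-J(q)$ if $|p_{t+j}-q|\le6\Lambda\sigma$, and $G_j=0$ otherwise. For fixed $i\le m$, each coordinate of
$$\beta_i=2\tau\epsilon\sum_{j<i}\Theta^{i-1-j}G_j^T\xi_{t+j}$$
is a sum of conditionally Gaussian martingale differences, with total conditional variance $O(m\tau^2(\Lambda\sigma)^{2\alpha})$. So, except with probability $Ce^{-c\Lambda^2}$,
$$|\xi_t|,|Z_t|\le\Lambda,\qquad|\zeta_i|\le2\Lambda\sigma,\qquad\beta_i=\tilde O(\sigma^{1+\alpha}).$$
Let $\Omega$ be the event that these bounds hold for all $t\le\tau^{-3}$ and $i\le m$. It has high probability by a union bound.

Work on $\Omega$, suppose $|s_0|\le3\Lambda\sigma$, and put $d_i=p_{t+i}-q-s_i$. Note that
$$J(p)^Tf(p)=H_q(p-q)+O(|p-q|^{1+\alpha}).$$
Hence, as long as $|p_{t+j}-q|\le6\Lambda\sigma$,
$$d_{j+1}=\Theta d_j-2\tau\epsilon G_j^T\xi_{t+j}+O\big(\tau(\Lambda\sigma)^{1+\alpha}\big).$$
Since $\|\Theta\|\le1$ and $|s_i|\le5\Lambda\sigma$, induction on $i\le m$ gives $d_i=\tilde O(\sigma^{1+\alpha})$ and $|p_{t+i}-q|\le6\Lambda\sigma$. The formula for $p_{t+m}$ follows, and it shows that $\operatorname{dist}(p_{t+m},M)\le3\Lambda\sigma$.

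For $t=0$ we have $|s_0|\le\sigma$, so $\operatorname{dist}(p_i,M)\le3\Lambda\sigma$ for every $i\le m$. By induction on $t$, the assumption on $s_0$ always holds. □

We write $\mathrm{Noise}_t(\nu)$ for a polynomial in $\xi_t$ of degree at most two and conditional mean zero, whose coefficients are $\mathcal F_t$-measurable and are $\tilde O(\nu)$ on $\Omega$.

**Lemma 2.** *Let $m\le T\le\tau^{-3}$. Suppose that on $\Omega$, for $m\le t<T$,*
$$V_{t+1}-V_t\le \mathrm{Noise}_t(\nu)+F(q_{t-m},Z_{t-m})+\mathcal E,$$
*where the number $\mathcal E$ and the function $F$ are deterministic, and $F=\tilde O(\sigma\nu)$ on $M\times\{|Z|\le\Lambda\}$. Then with high probability, for all $m\le t'\le t\le T$,*
$$V_t-V_{t'}\le(t-t')\Big(\mathcal E+\sup_{q\in M}\langle F(q,\cdot)\rangle\Big)+\tilde O(\nu\sqrt T).$$

**Proof.** Replace the noise term by zero whenever its coefficients exceed their bound. This changes nothing on $\Omega$. By Doob's inequality, the largest partial sum of these terms is $\tilde O(\nu\sqrt T)$ in $L^2$.

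The variables $F(q_t,Z_t)1_{|Z_t|\le\Lambda}-\langle F(q_t,\cdot)\rangle$ are martingale differences along each residue class of $t$ modulo $m$. Their largest partial sum is therefore $\tilde O(m\sigma\nu\sqrt{T/m})=\tilde O(\nu\sqrt T)$ in $L^2$. Markov's inequality, at the cost of one more factor $\Lambda$, finishes the proof. □

**Lemma 3.** *Let $\Phi$ be a vector-valued $C^3$ map, which may depend on $\tau$. Suppose that at distance $\tilde O(\sigma)$ from $M$,*
$$D\Phi\,J^T=\tilde O(\sigma^\alpha),\qquad D^2\Phi=\tilde O(\sigma^{\alpha-1}),\qquad D^3\Phi=\tilde O(\sigma^{\alpha-2}).\tag{2.1}$$
*Put $w_t=\Phi(p_t)$ and $b=\sigma^2D^2\Phi:J^TJ-D\Phi\,J^Tf$, where the colon denotes contraction. On $\Omega$, for $t\le\tau^{-3}$ and with coefficients evaluated at $p_t$,*
$$w_{t+1}-w_t=-2\tau\epsilon\,D\Phi\,J^T\xi_t+\mathrm{Noise}_t(\sigma^{3+\alpha})+2\tau b+\tilde O(\sigma^{4+\alpha}).$$
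*In particular, $b(p_t)=\tilde O(\sigma^{1+\alpha})$ and $w_{t+1}-w_t=\tilde O(\sigma^{2+\alpha})$.*

**Proof.** The step (1.1) is the sum of $-2\tau\epsilon J^T\xi_t=\tilde O(\sigma^2)$ and $-2\tau J^Tf=\tilde O(\sigma^3)$. Expand $\Phi$ to second order. The cubic remainder and the quadratic terms involving the second summand are $\tilde O(\sigma^{4+\alpha})$. The remaining quadratic term is $2\tau\sigma^2D^2\Phi:J^T\xi_t\xi_t^TJ$. Now write $\xi_t\xi_t^T=I+(\xi_t\xi_t^T-I)$. □

## 3. Exponents above $1/\sqrt2$: theory

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R^k$ be $\alpha$-regular with $1/\sqrt2<\alpha\le1$, and put*
$$\kappa=\frac{2\alpha^2-1}{3(1+\alpha)}.$$
*Fix $\epsilon>0$ and start (1.1) within $\epsilon\sqrt\tau$ of $M$. With high probability,*
$$K(p_t)\le K(p_{t'})+\tau^\kappa\qquad\text{for all }0\le t'\le t\le\tau^{-2-\kappa}.$$

**Proof.** The function $K$ need not be differentiable. We replace it by an average of the loss in the normal directions, smoothed at a scale $\ell$ finer than $\sigma$. Define $\ell$ and $\delta$ by
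$$\ell^{1+\alpha}=\sigma^{1+2\alpha},\qquad\delta=\ell^\alpha/\sigma .$$
Direct computation gives
$$\sigma^{1+\alpha}\le\ell\le\sigma,\qquad \sigma^{2\alpha-1}\le\delta,\qquad \sigma^{2\alpha-1}\ell^{\alpha-1}=\delta^2=\sigma^{6\kappa}.\tag{3.1}$$

Let $f_\rho$ be the convolution of $f$ with an even, compactly supported mollifier at scale $\rho$. Near $M$,
$$f_\rho-f=O(\rho^{1+\alpha}),\qquad Df_\rho-J=O(\rho^\alpha),\qquad D^jf_\rho=O(\rho^{1+\alpha-j})\quad(j\ge2).$$
Write $J_\sigma=Df_\sigma$ and $J_\sigma^+=J_\sigma^T(J_\sigma J_\sigma^T)^{-1}$. Define
$$\Phi(p)=p-J_\sigma^+(p)f_\sigma(p),\qquad\mathcal N=J_\sigma^+J_\sigma,\qquad Y(p,Z)=\Phi(p)+\sigma\mathcal N(p)Z,$$
$$L_\ell=|f_\ell|^2,\qquad W(p)=\sigma^{-2}\big\langle L_\ell(Y(p,Z))\big\rangle .$$
For $j\geq1$, the $j$th derivatives of $J_\sigma^+$ and $\mathcal N$ are $O(\sigma^{\alpha-j})$. At distance $\tilde O(\sigma)$ from a point $q\in M$, the product rule therefore gives (2.1), together with
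$$D\Phi=\Pi_q+\tilde O(\sigma^\alpha),\qquad\mathcal N=N_q+\tilde O(\sigma^\alpha),\qquad\Phi(q)=q+O(\sigma^{1+\alpha}).\tag{3.2}$$

*Bounds on $W$.* Let $p=q+\tilde O(\sigma^{1+\alpha})$ and $|Z|\le\Lambda$. With derivatives taken in $p$,
$$Y=q[Z]+\tilde O(\sigma^{1+\alpha}),\qquad DY=\Pi_q+\tilde O(\sigma^\alpha),\qquad D^2Y=\tilde O(\sigma^{\alpha-1}).$$
Thus $f_\ell\circ Y=\sigma J(q)Z+\tilde O(\sigma^{1+\alpha})$. Its first derivative is $\tilde O(\sigma^\alpha)$, because $J(q)\Pi_q=0$, and its second derivative is $\tilde O(\ell^{\alpha-1})$. It follows that
$$W(p)=K(q)+\tilde O(\sigma^\alpha),\qquad\nabla W(p)=\tilde O(\sigma^{\alpha-1}),\qquad D^2W(p)=\tilde O(\ell^{\alpha-1}/\sigma).\tag{3.3}$$

*The gradient of $W$.* If $y=q[Z]+\tilde O(\sigma^{1+\alpha})$ and $L_*$ is either $L$ or $L_\ell$, then
$$\nabla L_*(y)=2\sigma H_qZ+\tilde O(\sigma^{1+\alpha}),\qquad\Pi_q\nabla L_*(y)=\Pi_q\nabla L(q[Z])+\tilde O(\sigma^2\delta).\tag{3.4}$$
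To see the second estimate, write $\Pi_q\nabla L=2(J\Pi_q)^Tf$. The factor $J\Pi_q$ has size $\tilde O(\sigma^\alpha)$, and it changes by $\tilde O(\ell^\alpha)$ when we mollify and move from $q[Z]$ to $y$. The factor $f$ has size $\tilde O(\sigma)$ and changes by $\tilde O(\sigma^{1+\alpha})$.

We claim that
$$\nabla W(q)=\sigma^{-2}\,\Pi_q\langle\nabla L(q[Z])\rangle+\tilde O(\delta).\tag{3.5}$$
In the formula $\nabla W=\sigma^{-2}\langle DY^T\nabla L_\ell(Y)\rangle$, split
$$DY=\Pi_q+(D\Phi-\Pi_q)+\sigma\,D\mathcal N\,Z.$$
By (3.4), the first piece gives the right side of (3.5). The second piece does not depend on $Z$, so it contributes $\tilde O(\sigma^{2\alpha-1})$, since $\langle Z\rangle=0$. The third contributes a vector whose $i$th entry is
$$2n^{-1}\langle |Z|^2\rangle\operatorname{tr}(H_q\,\partial_i\mathcal N)+\tilde O(\sigma^{2\alpha-1}).$$
Differentiating $\mathcal N^2=\mathcal N$ gives $\mathcal N(\partial_i\mathcal N)\mathcal N=0$. Since $H_q=N_qH_qN_q$, (3.2) shows that the trace is also $\tilde O(\sigma^{2\alpha-1})$. This proves (3.5).

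*The mean drift.* Work on $\Omega$ with $t\ge m$, and put $q=q_{t-m}$ and $Z=Z_{t-m}$. Lemma 1 and (3.2) give
$$p_t=q[Z]+\tilde O(\sigma^{1+\alpha}),\qquad w_t=\Phi(p_t)=q+\tilde O(\sigma^{1+\alpha}).$$
By (2.1), (3.2) and (3.4), we have $b(p_t)=b_0(q,Z)+\tilde O(\sigma^2\delta)$, where
$$b_0(q,Z)=\sigma^2D^2\Phi(q[Z]):H_q-\sigma D\Phi(q[Z])H_qZ-\tfrac12\Pi_q\nabla L(q[Z])=\tilde O(\sigma^{1+\alpha}).$$
Componentwise, the first two terms add up to $\gamma^{-1}\operatorname{div}_Z\big(\gamma H_q\nabla_Z\Phi(q[Z])\big)$. Their integral is a boundary term on $|Z|=\Lambda$, smaller than every power of $\tau$. So (3.5) gives
$$\langle b_0(q,\cdot)\rangle=-\tfrac12\sigma^2\nabla W(q)+\tilde O(\sigma^2\delta).\tag{3.6}$$

*Summation.* Let $V_t=W(w_t)$, and expand $V_{t+1}-V_t$ using Lemma 3. Three errors arise: the second order Taylor remainder of $W$, the remainder in Lemma 3, and the cost of replacing $\nabla W(w_t)$ by $\nabla W(q)$ in the drift term. By (3.3) and (3.1), each is $\tilde O(\sigma^{3+2\alpha}\ell^{\alpha-1})=\tilde O(\sigma^4\delta^2)$. Hence
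$$V_{t+1}-V_t\le\mathrm{Noise}_t(\sigma^{1+2\alpha})+F(q,Z)+\tilde O(\sigma^4\delta^2),$$
where
$$F(q,Z)=2\tau\nabla W(q)\cdot b_0(q,Z)+C\Lambda^C\sigma^4\delta\,|\nabla W(q)|=\tilde O(\sigma^{2+2\alpha}).$$
By (3.6) and completion of the square,
$$\langle F(q,\cdot)\rangle\le-\tau\sigma^2|\nabla W(q)|^2+\tilde O(\sigma^4\delta)|\nabla W(q)|\le\tilde O(\sigma^4\delta^2).$$

We have $V_t=K(p_t)+\tilde O(\sigma^\alpha)$, and $K$ changes by $\tilde O(\sigma^\alpha)$ during the first $m$ steps. Lemma 2 with $T=\tau^{-2-\kappa}$ now gives
$$K(p_t)-K(p_{t'})\le\tilde O\big(\tau^{2\kappa}+\tau^{\alpha-1/2-\kappa/2}+\tau^{\alpha/2}\big).$$
Since $0<3\kappa\le\alpha-\frac12\le\frac\alpha2$, the right side is less than $\tau^\kappa$ for small $\tau$. □

## 4. Secondary ascent at exponent $1/\sqrt2$: an example

Call a smooth function $g$ a *profile* if $\inf g>0$ and $g$, $Dg$ and $D^2g$ are bounded.

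**Theorem 2.** *For every profile $g(x,y)$ there is a $(1/\sqrt2)$-regular function $f:\mathbb R^3\to\mathbb R$ with the following properties.*

1. *The zero set is $M=\{z=0\}$, and $\nabla f=(0,0,g)$ on $M$. The function $f$ is smooth off $M$, and $L=f^2$ is $C^2$.*
2. *Fix any $\epsilon,T_0>0$ and start (1.1) within $\epsilon\sqrt\tau$ of $M$. With high probability, the points $p_t=(x_t,y_t,z_t)$ satisfy*
$$x_t-x_{t'}\ge\tau^2\epsilon^2(t-t')-\tau^{1/4}\qquad\text{for all }0\le t'\le t\le T_0\tau^{-2}.$$

For instance, take $g=2+\tanh x$ and $p_0=0$. Then $K$ rises from $4$ to at least $(2+\tanh(\epsilon^2T_0))^2-o(1)$. For large $T_0$, this is close to $\sup_MK=9$.

The example extends to any $n$ and $k$ with $n-k\ge2$. Add $k-1$ new coordinates as further components of $f$, and $n-k-2$ unused variables.

### 4.1. The function

In this section $\alpha=1/\sqrt2$, so that $1/\alpha=2\alpha$. We write $q=(x,y)$ and identify it with a point of $M$.

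Fix a smooth $\chi\ge0$, not identically zero, supported in $(1,2)$. Let $v(s)=\chi^{(6)}(s^2)$ for $s>0$, and $v(s)=0$ for $s\le0$. Put
$$\phi(Q)=\cos Q_1+\cos(3Q_1+Q_2)+\cos(4Q_1+Q_2),\qquad\ell_j=10^{-j},\qquad\sigma_j=\ell_j^\alpha .$$
With all sums taken over $j\ge j_0$, define
$$h=\sum_j\sigma_j^{1+\alpha}\chi\Big(\frac{|z|}{\sigma_j}\Big)\sin\frac{x+\omega|z|}{\sigma_j},\qquad r=\sum_j\ell_j^{1+\alpha}v\Big(\frac z{\sigma_j}\Big)(\partial_1\phi)\Big(\frac q{\ell_j}\Big),$$
$$f=g(q)\,\big(z+Ah+\eta A^2r\big).\tag{4.1}$$
The positive constants $\eta,\omega,A,j_0$ will be chosen in this order. The term $h$ turns some of the noise into diffusion in the $x$ direction only. The finer term $r$ turns that diffusion into a drift.

The $j$th summands are supported in the slabs $\sigma_j<|z|<2\sigma_j$, which are disjoint. Each summand has gradient $O(s^\alpha)$ and Hessian $O(s^{\alpha-1})$, with $s=\sigma_j$ for $h$ and $s=\ell_j$ for $r$. So $\nabla h$ and $\nabla r$ are $\alpha$-Hölder and vanish on $z=0$.

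For large $j_0$ we have $|Ah+\eta A^2r|\le|z|/2$. Then $f$ is $\alpha$-regular, with the stated zero set and gradient. In the $j$th slab, $fD^2f=O(\sigma_j^\alpha+\ell_j^{2\alpha-1})$, and between the slabs it is $O(|z|)$. Thus the Hessian of $L$ extends continuously across $M$. This proves part 1.

Given $\sigma\le\sigma_{j_0}$, we use the scaled variables
$$\ell=\sigma^{2\alpha},\quad X=\frac x\sigma,\quad S=\frac z\sigma,\quad Q=\frac q\ell,\quad\lambda_j=\frac{\ell_j}\ell,\quad\rho_j=\frac{\sigma_j}\sigma=\lambda_j^\alpha .$$
Some $j\ge j_0$ has $\lambda_j\in[1,10)$. We have $\partial_xh=\sigma^\alpha a(X,S)$ and $\nabla_qr=\sigma R(Q,S)$, where
$$a=\sum_ja^j,\qquad a^j=\rho_j^\alpha\chi\Big(\frac{|S|}{\rho_j}\Big)\cos\frac{X+\omega|S|}{\rho_j},\qquad R=\sum_j\rho_j\,v\Big(\frac S{\rho_j}\Big)(\nabla\partial_1\phi)\Big(\frac Q{\lambda_j}\Big).$$
Uniformly in $\sigma$, both $a$ and $R$ are $O(1+|S|)$ and are $\alpha$-Hölder on unit balls. We write $\mathbb E_S$ for the average over a standard Gaussian $S$.

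### 4.2. The diffusion

Put
$$d=\tfrac12\sum_j\rho_j^{2\alpha}\,\mathbb E_S\,\chi(|S|/\rho_j)^2.$$
The sum is at most $C\,\mathbb E_S|S|^{2\alpha}$, and its term with $\lambda_j\in[1,10)$ is bounded below. So $0<d_-\le d\le d_+$, where $d_\pm$ depend only on $\chi$.

**Lemma 4.** *There is a $C^3$ function $B(X,S)$ satisfying*
$$B_{SS}-SB_S=Sa.\tag{4.2}$$
*It and its derivatives of order at most three are bounded by a polynomial in $|S|$ depending only on $\chi$ and $\omega$. Moreover, $\mathbb E_S(a+B_S)^2-d\to0$ as $\omega\to\infty$, uniformly in $X$, $\sigma$ and $j_0$.*

**Proof.** Let $B=\sum_jB^j$, where $B^j(X,0)=0$ and
$$B^j_S(X,S)=-\int_S^\infty u\,a^j(X,u)\,e^{(S^2-u^2)/2}\,du .$$
Then $B^j$ solves (4.2) with $a^j$ in place of $a$. Since $a^j$ is even in $S$, the lower limit may be replaced by $|S|$. In particular, $B^j_S=0$ for $|S|\ge2\rho_j$.

If $\rho_j\le1$, then $B_S^j=O(\rho_j^{2+\alpha})$ and $B^j=O(\rho_j^{3+\alpha})$. The equation gives $B^j_{SS}=O(\rho_j^{1+\alpha})$ and $B^j_{SSS}=O(\rho_j^\alpha)$. Each $X$ derivative costs a factor $1/\rho_j$. So the $C^3$ norm of $B^j$ is $O(\rho_j^\alpha)$, which is summable.

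If $\rho_j>1$, then $B^j_S$ and its $X$ derivatives are at most $C\rho_j^\alpha e^{-(\rho_j^2-S^2)_+/2}$. These bounds sum to $O(1+|S|)$. Integration in $S$ and the equation give the remaining polynomial bounds.

The bounds on $|a^j|$ and $|B^j_S|$ do not depend on $\omega$. They show that the indices with $\rho_j\notin[1/U,U]$ contribute to $a+B_S$ a function whose Gaussian $L^2$ norm tends to zero, uniformly, as $U\to\infty$. For fixed $U$, boundedly many indices remain. For each of them, one integration by parts gives
$$B_S^j=O_U(1/\omega),\qquad\mathbb E_S(a^j)^2=\tfrac12\rho_j^{2\alpha}\,\mathbb E_S\,\chi(|S|/\rho_j)^2+O_U(1/\omega).$$
The $a^j$ have disjoint supports, so the last claim follows. □

### 4.3. The ratchet

**Lemma 5.** *There are $\mu_0,c_1,C_1>0$, depending only on $\chi$, with the following property. For $0<\mu\le\mu_0$ there is a function $\psi(Q)$ with $\|\psi-Q_1\|_{C^3}\le C_1$ and*
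$$\partial_1^2\psi-\mu\,\mathbb E_S[SR]\cdot\nabla\psi\ge c_1\mu^3\qquad\text{on }\mathbb R^2.$$

**Proof.** Substituting $u=S^2/\rho^2$ and integrating by parts six times gives
$$\mathbb E_S[Sv(S/\rho)]=\frac{(\rho^2/2)^7}{\sqrt{2\pi}}\int\chi(u)e^{-\rho^2u/2}\,du>0 .$$
Put
$$\theta_j=\lambda_j^2\rho_j\,\mathbb E_S[Sv(S/\rho_j)],\qquad\psi_1=\sum_j\theta_j\phi(Q/\lambda_j),\qquad P=\partial_1\psi_1.$$
Then $\mathbb E_S[SR]=\nabla P$. We have $0<\theta_j\le C\lambda_j^{2+15\alpha}e^{-\rho_j^2/2}$ and $2+15\alpha>11$, so
$$\sum_j\theta_j\max(\lambda_j,\lambda_j^{-1})^{11}\le C.\tag{4.3}$$

The function $\psi_1$ is periodic, with frequencies $\pm(1,0)/\lambda_j$, $\pm(3,1)/\lambda_j$ and $\pm(4,1)/\lambda_j$. These have the following property.

(∗) *If the first components of two or three frequencies sum to zero, then the frequencies have the same index $j$, and they sum to zero as vectors.*

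Indeed, the terms with the largest index $j$ contribute an integer multiple of $1/\lambda_j$. The others contribute at most $0.8/\lambda_j$ in absolute value. So each of these two groups sums to zero. A nonempty group then has at least two terms, so the second group is empty. Within one index, the only relations are opposite pairs and $1+3=4$, and both hold for the vectors.

Let a bar denote the mean over a period. By (∗), the following equations can be solved term by term in Fourier series with mean zero:
$$\partial_1\psi_2=\tfrac12\Big(|\nabla\psi_1|^2-\overline{|\nabla\psi_1|^2}\Big),\qquad\partial_1^2\psi_3=\nabla P\cdot\nabla\psi_2-\overline{\nabla P\cdot\nabla\psi_2}.$$
To check convergence, consider a term involving at most three indices. Let $\lambda_*$ be the largest of the numbers $\lambda_j^{\pm1}$ among them. Its frequency is $O(\lambda_*)$. A nonzero first component has absolute value at least $1/\lambda_*$, because the ratios of the $\lambda_j$ are powers of $10$. So each differentiation or integration costs a factor $O(\lambda_*)$. Forming $\psi_2$ takes three such operations, and forming $\psi_3$ takes eight in all. By (4.3), the $C^3$ norms of $\psi_1,\psi_2,\psi_3$ are uniformly bounded.

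Set $\psi=Q_1+\mu\psi_1+\mu^2\psi_2+\mu^3\psi_3$. Since $\partial_1^2\psi_1=\partial_1P$ and $\partial_1^2\psi_2=\nabla P\cdot\nabla\psi_1$,
$$\partial_1^2\psi-\mu\nabla P\cdot\nabla\psi=-\mu^3\,\overline{\nabla P\cdot\nabla\psi_2}-\mu^4\,\nabla P\cdot\nabla\psi_3.\tag{4.4}$$
Integration by parts and (∗) give
$$\overline{\nabla P\cdot\nabla\psi_2}=\overline{\Delta\psi_1\,\partial_1\psi_2}=\tfrac12\,\overline{\Delta\psi_1|\nabla\psi_1|^2}=\tfrac12\,\overline{\Delta\phi\,|\nabla\phi|^2}\;\sum_j\theta_j^3\lambda_j^{-4}.$$
The three cosines in $\phi$ occur in $\Delta\phi$ with coefficients $-1,-10,-17$, and in $|\nabla\phi|^2$ with coefficients $13,4,-3$. Therefore
$$\overline{\Delta\phi\,|\nabla\phi|^2}=\tfrac12(-13-40+51)=-1 .$$
The index with $\lambda_j\in[1,10)$ bounds $\sum_j\theta_j^3\lambda_j^{-4}$ from below. So the right side of (4.4) is at least $c_1\mu^3$ for small $\mu$. □

### 4.4. Proof of Theorem 2

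It remains to prove part 2. Take $\eta=\mu_0d_-$, and let $\psi$ be given by Lemma 5 with $\mu=\eta/d$. Then
$$d\,\partial_1^2\psi-\eta\,\mathbb E_S[SR]\cdot\nabla\psi\ge c_1\eta^3/d_+^2=:2c_2 .$$
By Lemma 4, we can fix $\omega$ so that replacing $d$ by $\mathbb E_S(a+B_S)^2$ changes the left side by at most $c_2$. Define
$$G=\eta A^2R+S\,\nabla\log g,\qquad\Gamma(q,S)=g^2\Big(A^2(a+B_S)^2\,\partial_1^2\psi(Q)-S\,G\cdot\nabla\psi(Q)\Big).$$
Fix $A$ so large that, for every $q$,
$$\mathbb E_S\Gamma(q,S)\ge g^2\big(c_2A^2-(1+C_1)|\nabla\log g|\big)\ge1.\tag{4.5}$$
Finally, fix $j_0$ as in Section 4.1. None of these choices depends on $\tau$ or $\epsilon$.

Let $\mathbf e=(1,0)$ and
$$\Phi(p)=q+A\sigma^{1+\alpha}B(X,S)\,\mathbf e .$$
For $z=\tilde O(\sigma)$, formula (4.1) gives
$$f=\sigma gS+\tilde O(\sigma^{1+\alpha}),\qquad\partial_zf=g+\tilde O(\sigma^\alpha),\qquad\nabla_qf=g\big(A\sigma^\alpha a\,\mathbf e+\sigma G\big)+\tilde O(\sigma^{1+\alpha}).$$
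Hence
$$D\Phi\,\nabla f=g\big(A\sigma^\alpha(a+B_S)\mathbf e+\sigma G\big)+\tilde O(\sigma^{2\alpha}).$$
Together with Lemma 4, this shows that (2.1) holds. The drift in Lemma 3 is
$$b=g^2A\sigma^{1+\alpha}(B_{SS}-SB_S-Sa)\,\mathbf e-\sigma^2g^2SG+\tilde O(\sigma^{1+2\alpha}),$$
and its first term vanishes by (4.2). Lemma 3 also gives, on $\Omega$,
$$w_{t+1}-w_t=-2\tau\epsilon\,\xi_t\,gA\sigma^\alpha(a+B_S)\,\mathbf e+\tilde O(\sigma^3).$$

Let $V_t=\ell\,\psi(w_t/\ell)$, and expand $V_{t+1}-V_t$ to second order, with the derivatives of $\psi$ evaluated at $w_t/\ell$. The linear term is
$$\mathrm{Noise}_t(\sigma^{2+\alpha})-2\tau\sigma^2g^2S\,G\cdot\nabla\psi+\tilde O(\sigma^{3+2\alpha}).$$
Because $\ell=\sigma^{2\alpha}$, the quadratic term is
$$2\tau\sigma^2g^2A^2(a+B_S)^2\,\partial_1^2\psi\;\xi_t^2+\tilde O(\sigma^{5-\alpha}).$$
The cubic remainder is $\tilde O(\sigma^{6-\alpha})$. All three errors are $o(\sigma^4)$. Replacing $\xi_t^2$ by $1$ only changes the noise term.

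For $t\ge m$, let $S'_t$ be the third coordinate of $Z_{t-m}$. By Lemma 1,
$$\frac{z_t}\sigma-S_t'=\tilde O(\sigma^\alpha),\qquad\frac{x_t-x_{t-m}}\sigma=\tilde O(\sigma^\alpha),\qquad\frac{|q_t-q_{t-m}|+|w_t-q_{t-m}|}\ell=\tilde O(\sigma^{1-\alpha}).$$
The Hölder bounds on $a$ and $R$, and the derivative bounds on $B$, $\psi$ and $g$, now give
$$V_{t+1}-V_t=\mathrm{Noise}_t(\sigma^{2+\alpha})+2\tau\sigma^2\,\Gamma(q_{t-m},S_t')+o(\sigma^4),$$
with a uniform error.

Since $\Gamma$ grows polynomially in $S$, (4.5) implies that its truncated Gaussian integral is at least $1-o(1)$. Apply Lemma 2 to $-V_t$, with $\nu=\sigma^{2+\alpha}$ and $T=T_0\tau^{-2}$. With high probability,
$$V_t-V_{t'}\ge(2-o(1))\,\tau^2\epsilon^2(t-t')-\tilde O(\sigma^\alpha)\qquad(m\le t'\le t\le T).$$
We have $V_t=x_t+\tilde O(\sigma)$, the first $m$ steps move the point by $\tilde O(\sigma)$, and $\alpha/2>1/4$. This proves part 2. □

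## 5. Stalling at exponent $1$: an example

Theorem 1 does not assert that $K$ decreases. Under its hypotheses, no such assertion is possible.

**Theorem 3.** *For every profile $g(x)$ there is a $1$-regular function $f:\mathbb R^2\to\mathbb R$, with $M=\{z=0\}$ and $K|_M=g^2$, that has the following property. Fix any $\epsilon,T_0>0$ and start (1.1) within $\epsilon\sqrt\tau$ of $M$. With high probability, $|p_t-p_0|\le\tau^{1/4}$ for all $t\le T_0\tau^{-2}$.*

**Proof.** Now let $\sigma_j=10^{-j}$ and
$$f=g(x)\Big(z+A\sum_{j\ge j_0}\sigma_j^2\,\chi(z/\sigma_j)\sin(x/\sigma_j)\Big).$$
As in Section 4.1, this is $1$-regular with the stated $M$ and $K$, once $j_0$ is large in terms of $A$. Put $X=x/\sigma$, $S=z/\sigma$ and $\rho_j=\sigma_j/\sigma$. Lemma 3 applies with $\alpha=1$ and $\Phi(p)=x$, and
$$b=-\sigma^2g^2S\Big(Sg'/g+A\sum_j\rho_j\chi(S/\rho_j)\cos(X/\rho_j)\Big)+\tilde O(\sigma^3).$$
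The Gaussian mean of the main term is $-\sigma^2g^2(g'/g+AP(X))$, where
$$P=\sum_j\theta_j\cos(X/\rho_j),\qquad0<\theta_j=\rho_j\mathbb E_S[S\chi(S/\rho_j)]\le C\rho_j^3e^{-\rho_j^2/2}.$$

The function $P$ is uniformly Lipschitz. Choose $i$ with $\rho_i\in[1,10)$, so that $\theta_i$ is bounded below. Termwise integration shows that
$$P(X)\big(1\pm\cos(X/\rho_i)\big)\mp\theta_i/2$$
has a uniformly bounded primitive. So there are $U,c>0$, depending only on $\chi$, such that for each sign, every interval of length $U$ contains an interval of length $c$ on which $\pm P\ge c$.

Partition the line into intervals of length $U$. Place a smooth nonnegative bump of mass $U$ on one such subinterval of each, and integrate. This gives nondecreasing functions $\psi_\pm$ such that $\psi_\pm-X$ is uniformly bounded in $C^2$ and $\psi_\pm'$ is supported where $\pm P\ge c$.

Fix $A>0$ with $Ac\ge\sup|g'/g|$, and let $V_t^\pm=\pm\sigma\psi_\pm(x_t/\sigma)$. On $\Omega$,
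$$V^\pm_{t+1}-V^\pm_t=\mathrm{Noise}_t(\sigma^3)\pm2\tau\psi_\pm'(x_t/\sigma)\,b(p_t)+\tilde O(\sigma^5).$$
By Lemma 1, evaluating the main drift term at $q_{t-m}[Z_{t-m}]$ instead of $p_t$ costs $\tilde O(\sigma^5)$. Its Gaussian mean is nonpositive by the choice of $A$.

Lemma 2 shows that, with high probability, neither $V^+$ nor $V^-$ increases by more than $\tilde O(\sigma)$ in $T_0\tau^{-2}$ steps. Since $V_t^\pm=\pm x_t+O(\sigma)$ and $z_t=\tilde O(\sigma)$, we get $p_t-p_0=\tilde O(\sigma)$. □

## 6. Discussion

A count of scales explains informally why the two main proofs meet at the same exponent. Measure time in units of $1/\tau$ steps. The iterates fill a layer of width $\sigma$ around $M$, and ordinary secondary descent has speed $\sigma^2$.

Across this layer, $\nabla f$ can tilt by an angle $\sigma^\alpha$. This produces a diffusivity $\sigma^{2+2\alpha}$ in one direction along $M$. Ripples in $f$ of wavelength $\ell$ produce wells in $L$ of depth $\sigma\ell^{1+\alpha}$. The ratchet operates when the depth is comparable to the diffusivity, that is, when $\ell^{1+\alpha}=\sigma^{1+2\alpha}$. Its speed is then $\sigma\ell^\alpha$, which equals $\sigma^2$ exactly when $2\alpha^2=1$. The same $\ell$ is the mollification scale in Theorem 1.

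The function in Theorem 2 agrees to first order along $M$ with the smooth function $g(x,y)z$. The two losses have the same global minima and the same Hessian at each of them, and the noise has the same covariance there. So, at and below the critical exponent, these data do not determine the direction of the secondary phase.

Our ratchet needs two directions along $M$, one with diffusion and one without. When $M$ is a curve, Theorem 1 still applies, but we have not determined whether its exponent can be lowered.
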